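# Sharp Regret Bounds for Joint Learning of Demand and Advertising Response with Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A seller sets advertising, price, and stock for $T$ periods. She knows neither the demand curve nor how advertising builds an unobserved stock of goodwill. Gurkan, Keskin, and Parker obtained $O(\log T)$ regret when both curves lie in finite, well-separated families. We ask how small the regret can be. ***Methodology/results:*** For arbitrary finite families, the optimal regret under hypothesis $\theta$ is $(\Gamma_\theta+o(1))\log T$, where $\Gamma_\theta$ solves a convex program. Regret is bounded when optimal operation reveals every more profitable hypothesis. With $J$ demand curves and $K$ response curves, the worst-case regret is $\min\{\sqrt{(J+K)T},T^{2/3}\}$ up to logarithmic factors. In particular, one policy has regret $O((T\log T)^{2/3})$ over all continuous monotone curves. ***Managerial implications:*** Costly experiments need not grow with the horizon when routine decisions are informative. A saturated market is an exception, because it conceals overspending on advertising.

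*Key words:* dynamic pricing; advertising; inventory; goodwill; regret

## 1. Introduction

### 1.1. Overview and Main Contributions

Advertising determines how many customers arrive, price determines how many buy, and inventory determines how many purchase decisions are seen. Gurkan, Keskin, and Parker (henceforth GKP) study a seller who makes all three decisions while learning. Their Theorems 2 and 3 bound the regret of an explore-then-commit policy by a multiple of $\log T$. They require an experiment that keeps finitely many candidate models a distance $\delta$ apart. Their multiplier grows at least as $\delta^{-4}$, and linearly in the number of candidates. We improve this guarantee in three ways.

**The optimal constant.** Without a separation condition, we prove matching lower and upper bounds $(\Gamma_\theta+o(1))\log T$ (Theorems 1 and 2). Under $\delta$-separation, $\Gamma_\theta=O(\delta^{-2})$ for any number of candidates.

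**Bounded regret.** If optimal operation reveals every more profitable hypothesis, regret is $O(1)$ (Theorem 2). Some such condition is necessary: for a saturated market we compute $\Gamma_\theta$ explicitly and show that it is positive (Proposition 2).

**Arbitrarily many hypotheses.** We determine the worst-case regret in $J$, $K$, and $T$ up to logarithms, and we remove finiteness altogether (Theorem 3). The obstacle is that goodwill is hidden and capped, while advertising reacts to leftover stock and hence to past noise. We construct a test of individual advertising levels that remains valid under this feedback.

### 1.2. Related Literature

The form of $\Gamma_\theta$, a least cost per unit of information, comes from Lai and Robbins (1985), Agrawal et al. (1989), and Graves and Lai (1997). Graves and Lai compare against finitely many uniformly recurrent control laws. Boone and Maillard (2025) and Boone (2025) obtain the optimal constant for finite communicating Markov decision processes through invariant measures. Here states and decisions are continuous, goodwill moves deterministically, and the benchmark is unrestricted, so those results do not apply. Guessing a hypothesis and then verifying it goes back to Chernoff (1959). Harrison et al. (2012) and Lattimore and Munos (2014) prove bounded regret in problems without such state dynamics.

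Kleinberg and Leighton (2003) identified the exponent $2/3$ for posted prices, and our worst-case lower bound adapts their construction. Zhang et al. (2026) attain this exponent with censored monotone demand, exogenous inventory, and a period-by-period benchmark. Hidden carryover is studied by Khosravi et al. (2023) for finitely many arms, and by Mussi et al. (2023) and Hwang et al. (2026) for linear dynamics. To our knowledge, no earlier bound covers an arbitrary monotone response with a cap and inventory feedback. We also borrow optimistic planning (Jaksch et al. 2010), model elimination (Lattimore et al. 2013), and the steady-state formulation of Manne (1960).

## 2. Problem Formulation

We use the model of GKP in the order-up-to form given in their electronic companion. In period $t$ the seller chooses $u_t=(a_t,p_t,Q_t)$. This consists of an advertising expense $a_t\in[a_{\min},a_{\max}]$, a price $p_t\in[p_{\min},p_{\max}]$, and a stock level $Q_t\in\{y_{t-1},\dots,\bar N\}$, where $y_{t-1}$ is the leftover stock. Goodwill follows

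$$g_t=\min\{g_{\max},\ \beta g_{t-1}+\lambda(a_t)\}.\tag{1}$$

Then $N_t\sim\mathrm{Bin}(\bar N,g_t)$ customers arrive, and each independently wants one unit with probability $\rho(p_t)$. If $D_t$ is the resulting demand, the profit and leftover stock are

$$X_t=p_t\min\{D_t,Q_t\}-a_t-hQ_t,\qquad y_t=(Q_t-D_t)^+.$$

The observation $O_t$ consists of $N_t$ and the decisions of the customers who find stock.

The known *primitives* are $\bar N$, $y_0$, $h\ge0$, $\beta\in(0,1)$, the two nonnegative decision intervals, and numbers $0<g_{\min}\le g_0\le g_{\max}<1$ and $0<\rho_{\min}\le\rho_{\max}<1$. A pair of curves is *admissible* if:

- $\rho$ is continuous and nonincreasing, with values in $[\rho_{\min},\rho_{\max}]$;
- $\lambda$ is continuous and nondecreasing, and $g_\lambda\triangleq\lambda(a_{\min})/(1-\beta)\in[g_{\min},g_0]$.

Goodwill never falls below $g_\lambda$. We may therefore truncate $\lambda$, without changing any goodwill path, so that

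$$\lambda\le g_{\max}-\beta g_\lambda.\tag{2}$$

Until Section 6, the true curves lie in known families of distinct admissible curves $\rho_1,\dots,\rho_J$ and $\lambda_1,\dots,\lambda_K$. A hypothesis is a pair $\theta=(j,k)$. Policies may randomize and may depend on $T\ge2$. The regret $\mathsf R^\theta_T$ is the optimal expected profit of a seller who knows $\theta$, minus that of the policy.

Throughout, $c$ denotes a positive constant that depends only on the primitives, while $A$ may also depend on the families. Both may change from line to line. The following pilot experiment starts two of our policies.

**Lemma 1.** *Fix $\eta>0$, $\zeta\in(0,1/2]$, at most $d$ advertising levels, and at most $d$ prices. An experiment of at most $c_\eta d\log(d/\zeta)$ periods estimates $\lambda$ and $\rho$ at all these points to within $\eta$, with probability at least $1-\zeta$. It advertises only at these levels and at $a_{\min}$. The constant $c_\eta$ depends only on $\eta$ and the primitives.*

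All proofs are in the appendices.

## 3. The Perfect Information Benchmark

The seller can compute the goodwill $g^k$ implied by each $\lambda_k$. We therefore use the observable state $x=(\mathbf g,y)$, where $\mathbf g\in[g_{\min},g_{\max}]^K$. Call a reward $f(\mathbf g,u)$ *regular*, with constant $L$, if it is continuous, bounded by $L$ in absolute value, and $L$-Lipschitz in $\mathbf g$ for the maximum norm. Let $V_n^{\theta,f}(x)$ be its optimal expected total over $n$ periods under $\theta$. The expected one-period profit $r_\theta$ is regular with constant $c$.

A *steady state* of $\theta$ is a probability law $\mu$ of a feasible pair $(x,u)$ under which the next state $x'$ has the same law as $x$. The steady states form a convex set $\mathcal M_\theta$, whose extreme points we call *pure*. Write $\mu(f)=\int f\,d\mu$.

**Proposition 1.** *Let $f$ be regular with constant $L$.*

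*(i) There is a number $\gamma_\theta(f)$ such that $|V_n^{\theta,f}(x)-n\gamma_\theta(f)|\le cL$ for all $n$ and $x$.*

*(ii) The set $\mathcal M_\theta$ is weakly compact, and $\gamma_\theta(f)=\max_{\mu\in\mathcal M_\theta}\mu(f)$.*

*(iii) Let $v_\theta\triangleq\gamma_\theta(r_\theta)$. There is a measurable $w_\theta$ with $|w_\theta|\le c$ such that*

$$\Delta_\theta(x,u)\triangleq v_\theta+w_\theta(x)-r_\theta(x,u)-\mathbb E_\theta[w_\theta(x')\mid x,u]\in[0,c].\tag{3}$$

*(iv) A pure steady state generates an ergodic process $(x_{t-1},u_t,O_t)$. On any finite list of regular rewards, each steady state agrees with a finite mixture of pure ones.*

We call $\Delta_\theta$ the *cost* of a decision. By (3), $\mu(\Delta_\theta)=v_\theta-\mu(r_\theta)$ for $\mu\in\mathcal M_\theta$. Also by (3), under $\theta$ and any policy,

$$\sum_{t=1}^TX_t=Tv_\theta-\sum_{t=1}^T\Delta_\theta(x_{t-1},u_t)+w_\theta(x_0)-w_\theta(x_T)+\xi_T,\tag{4}$$

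where $\xi$ is a mean-zero martingale with increments bounded by $c$. Hence regret and expected total cost differ by at most $c$.

We next bound the loss from planning with the wrong curves. A *model* $M=(\bar\rho,\bar\lambda)$ is either an admissible pair, or a pair of functions on finite decision grids with $\bar\rho\in[\rho_{\min},\rho_{\max}]$ and $\bar\lambda\ge(1-\beta)g_{\min}$. The proof of Proposition 1(i) applies to both kinds and defines an optimal profit rate $v_M$.

To *follow* $M_t=(\bar\rho_t,\bar\lambda_t)$ in period $t$, the seller holds a goodwill estimate $\bar g_{t-1}$. She takes the decision that is optimal for $M_t$ over the remaining horizon from $(\bar g_{t-1},y_{t-1})$, breaking ties by a fixed rule. She then computes $\bar g_t$ from (1) with $\bar\lambda_t$. She may reset the estimate whenever the model changes.

**Lemma 2.** *Suppose that the seller follows adaptively chosen models from a fixed period onward and changes the model $H$ times. Summing over these periods,*

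$$\mathbb E\sum_t(v_{M_t}-X_t)\le c\,\mathbb E\Big[1+H+\sum_t\big(|\bar g_t-g_t|+\mathbb 1_{\{Q_t\ge1\}}|\bar\rho_t(p_t)-\rho(p_t)|\big)\Big].$$

## 4. The Price of Information

For $\theta=(j,k)$ and $\theta'=(j',k')$, let $I_{\theta\theta'}(x,u)$ be the Kullback–Leibler divergence between their laws for one observation. Let $g_+^k$ be the updated goodwill, $C$ the number of observed purchase decisions, and $\mathrm{kl}$ the Bernoulli divergence. The chain rule and Pinsker's inequality give, term by term,

$$\begin{aligned}I_{\theta\theta'}&=\bar N\,\mathrm{kl}(g_+^k,g_+^{k'})+\mathbb E_\theta[C\mid x,u]\,\mathrm{kl}(\rho_j(p),\rho_{j'}(p))\\&\ge2(g_+^k-g_+^{k'})^2+2g_{\min}\mathbb 1_{\{Q\ge1\}}(\rho_j(p)-\rho_{j'}(p))^2.\end{aligned}\tag{5}$$

The first line shows that $I_{\theta\theta'}$ is regular.

Let $\mathcal B_\theta=\{\theta':v_{\theta'}>v_\theta\}$. Imagine paying a seller who knows $\theta$ a subsidy $s_{\theta'}$ per unit of evidence against $\theta'$. Our constant is the largest total subsidy from which she gains nothing in the long run:

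$$\Gamma_\theta\triangleq\max\Big\{\sum_{\theta'\in\mathcal B_\theta}s_{\theta'}\ :\ s\ge0,\ \ \gamma_\theta\Big(r_\theta+\sum_{\theta'\in\mathcal B_\theta}s_{\theta'}I_{\theta\theta'}\Big)\le v_\theta\Big\}.\tag{6}$$

If $\mathcal B_\theta$ is empty, then $\Gamma_\theta=0$.

**Lemma 3.** *(i) The maximum in (6) is attained, and $\Gamma_\theta\le c\sum_{\theta'\in\mathcal B_\theta}(v_{\theta'}-v_\theta)^{-1}$.*

*(ii) Suppose that some policy always holds stock, keeps the $K$ goodwill levels pairwise at least $\delta$ apart, and does the same for the $J$ purchase probabilities. Then $\Gamma_\theta\le c\delta^{-2}$.*

*(iii) If $\mathcal B_\theta\neq\emptyset$, then, taking the infimum over steady states with a positive denominator,*

$$\Gamma_\theta=\inf_{\mu\in\mathcal M_\theta}\frac{\mu(\Delta_\theta)}{\min_{\theta'\in\mathcal B_\theta}\mu(I_{\theta\theta'})}.\tag{7}$$

**Theorem 1.** *There is a constant $A$ such that, for every policy, every $T$, and every $\theta$,*

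$$\mathsf R_T^\theta\ \ge\ \Gamma_\theta\log\frac{T}{1+\max_{\theta'}\mathsf R_T^{\theta'}}-A.$$

Thus any policy with regret $T^{o(1)}$ under all hypotheses has regret at least $(\Gamma_\theta-o(1))\log T$ under $\theta$. The cap on goodwill makes this bound positive for an open set of linear responses.

**Proposition 2.** *Let $\bar N=J=1$ and $K=2$. Let there be a single price $p$, put $\bar r=p\rho(p)$, and suppose that $h\le\bar r g_{\min}$. Before truncation, let $\lambda_k(a)=(1-\beta)(g_{\min}+\kappa_ka)$ on $[0,a_{\max}]$, where $1/\bar r<\kappa_1<\kappa_2$ and $\kappa_1a_{\max}\ge g_{\max}-g_{\min}>0$. Then*

$$\Gamma_{(1,1)}=\Big(\bar r-\frac1{\kappa_1}\Big)\inf_{g_{\min}<g<g_{\max}}\frac{g_{\max}-g}{\mathrm{kl}(g,\psi(g))}>0,$$

*where $\psi(g)=\min\{g_{\max},\,g_{\min}+(\kappa_2/\kappa_1)(g-g_{\min})\}$.*

In this example, the spending that saturates the market under $\lambda_1$ also saturates it under $\lambda_2$. Only a cut in advertising can reveal whether the seller is overspending.

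## 5. A Policy with the Optimal Constant

For each $\theta$, fix a pure steady state $\mu_\theta$ with $\mu_\theta(r_\theta)=v_\theta$. One exists by Proposition 1. Call $\theta'$ *visible* from $\theta$ if $\mu_\theta(I_{\theta\theta'})>0$, and *hidden* otherwise. Call $\theta$ *deceptive* if some member of $\mathcal B_\theta$ is hidden from it.

The seller cannot choose her state, so she *runs* a steady state $\mu$ as follows. She first clears her stock by ordering nothing. She then draws a virtual state $\tilde x_0$ from the state marginal of $\mu$, and draws each decision from $\mu(du\mid\tilde x_{t-1})$. She updates the virtual goodwill vector by (1) and sets the virtual stock equal to the observed leftover. These decisions are always feasible.

Let $L_n^{\theta\theta'}$ be the log-likelihood ratio of $\theta$ to $\theta'$ over the first $n$ periods after clearance, computed from the actual state.

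> **Verification policy**, with parameters $\varepsilon>0$ and $\zeta\in(0,1/2]$
>
> **Initialization.** Apply Lemma 1 at finitely many points that distinguish the curves, and select a candidate $\theta$ that is correct with probability at least $1-\zeta$. Start an episode for this candidate.
>
> **Verification (only if $\theta$ is deceptive).** By (7) and Proposition 1(iv), there is a finite mixture $\mu=\sum_i\alpha_i\mu_i$ of pure steady states of $\theta$ with $\iota\triangleq\min_{\theta'\in\mathcal B_\theta}\mu(I_{\theta\theta'})>0$ and $\mu(\Delta_\theta)\le(\Gamma_\theta+\varepsilon)\iota$. Run each $\mu_i$ for $\lceil\alpha_i(1+\varepsilon)\iota^{-1}\log T\rceil$ periods. End the episode unless, for every $\theta'\in\mathcal B_\theta$, the log-likelihood ratios of these runs sum to at least $\log T$.
>
> **Monitored operation.** Run $\mu_\theta$. End the episode as soon as $L_n^{\theta\theta'}<n\mu_\theta(I_{\theta\theta'})/2-b$ for some visible $\theta'$. The constant $b=b(\zeta)$ is fixed in Appendix C.
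>
> **Replacement.** When an episode ends, start one for the next hypothesis in a fixed cyclic order.

**Theorem 2.** *(i) The parameters can be chosen as functions of $T$ so that, for every $\theta$, the verification policy satisfies*

$$\mathsf R_T^\theta=(\Gamma_\theta+o(1))\log T.$$

*The least possible worst-case regret is $(\max_\theta\Gamma_\theta+o(1))\log T$. The least possible Bayesian regret under a prior $q$ with full support is $(\sum_\theta q_\theta\Gamma_\theta+o(1))\log T$.*

*(ii) If no hypothesis is deceptive, the policy with $\zeta=1/2$ does not use $T$, and $\sup_T\max_\theta\mathsf R_T^\theta<\infty$.*

**Remark 1.** Suppose that $(j',k')$ is hidden from $\theta=(j,k)$. By (5) and stationarity, $\mu_\theta$-almost surely $\rho_{j'}(p)=\rho_j(p)$ whenever $Q\ge1$, and $\lambda_{k'}(a)=\lambda_k(a)$ whenever $g_+^k<g_{\max}$. Regret is therefore bounded if each $\mu_\theta$ sometimes holds stock, is sometimes below the cap, and avoids the points where candidate curves meet.

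## 6. Extension to Arbitrarily Many Hypotheses

The constants above can be large when the curves are numerous or close together. The constant in the next result depends only on the primitives.

**Theorem 3.** *(i) For any finite families, some policy has regret at most $c\sqrt{(J+K)T\log T}$ under every hypothesis.*

*(ii) One policy, which uses only $T$ and the primitives, has regret at most $c(T\log T)^{2/3}$ under every admissible pair $(\rho,\lambda)$.*

*(iii) For every $\beta\in(0,1)$ there are primitives with the following property. Let $T\ge8$, $\max\{J,K\}\ge2$, and $m=\min\{\max\{J,K\},\lfloor T^{1/3}\rfloor\}$. There are families of sizes at most $J$ and $K$ on which every policy has worst-case regret at least $\sqrt{mT}/64-c$.*

**Remark 2.** The guarantees of Theorems 2 and 3 can be had together. Use the verification policy whenever its worst-case regret is below both upper bounds of Theorem 3, which is so for all large $T$. Otherwise use the policy with the smaller bound.

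We now describe the policy for part (ii). Below the cap, a natural estimate of $\lambda(a_t)$ is $(N_t-\beta N_{t-1})/\bar N$. Averaging it over the periods with $a_t=a$ creates bias, because $a_t$ depends on $N_{t-1}$ through the leftover stock. We instead weight the lagged term by the model's *probability* of making the decision. We also raise $\beta$ slightly, so that errors in this probability can only make the test more conservative.

> **Optimistic testing policy**
>
> **Initialization.** Put $\ell=\log T$, $\epsilon=(\ell^2/T)^{1/3}$, $\beta'=(1+\beta)/2$, and $B(n)=c_0(\sqrt{n\ell}+\ell)$. The constants $c_0$ and $\eta$ are fixed in Appendix D. Take advertising and price grids that contain the endpoints, have mesh at most $\epsilon$, and have at most $c/\epsilon$ points.
>
> Apply Lemma 1 with accuracy $\eta$ and $\zeta=1/T$. Let $\bar\lambda$ and $\bar\rho$ be the estimates plus $\eta$. Now and after each update, project their values onto $[(1-\beta)g_{\min},1]$ and $[\rho_{\min},\rho_{\max}]$, respectively. Estimate goodwill by applying (1) with $\bar\lambda$ to the pilot's expenses. Renumber the remaining periods $0,\dots,T'$.
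>
> **Planning.** Follow the model $(\bar\rho,\bar\lambda)$. Let $l_t$ be the multiple of $\epsilon$ with $l_t<\bar g_t-\beta\bar g_{t-1}\le l_t+\epsilon$. The *claim* of period $t$ is $z_t=(a_t,l_t)$, read as "$\lambda(a_t)\ge l_t$."
>
> **Advertising update ($t\ge1$).** Given the history through period $t-2$, the claim $z_t$ is a known function of $O_{t-1}$, accounting for any update that $O_{t-1}$ triggers. Let $\bar\pi_t(z)$ be the probability of $z_t=z$ when $O_{t-1}$ is generated with goodwill $\bar g_{t-1}$ and purchase probability $\bar\rho_{t-1}(p_{t-1})$. With $\hat e_s=\bar g_s-N_s/\bar N$, define
> $$n_t(z)=\sum_{s=1}^t\mathbb 1_{\{z_s=z\}},\qquad Z_t(z)=\sum_{s=1}^t\big[\mathbb 1_{\{z_s=z\}}\hat e_s-\beta'\bar\pi_s(z)\hat e_{s-1}\big].$$
> If $Z_t(z_t)>\epsilon n_t(z_t)+B(n_t(z_t))$, reject the claim and set $\bar\lambda(a_t)=l_t$.
>
> **Demand update.** If $Q_t\ge1$ and $N_t\ge1$, record the first customer's decision. When the number $n$ of records at a price $p$ reaches a power of two, replace $\bar\rho(p)$ by the smaller of its current value and their mean plus $\sqrt{2\ell/n}$.

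## 7. Concluding Remarks

For fixed finite families, (6) gives the exact coefficient of $\log T$. For unrestricted monotone curves, learning advertising and managing inventory leave the exponent $2/3$ of pure pricing unchanged. Three matters remain open. If every $\Gamma_\theta$ vanishes but some hypothesis is deceptive, we prove only $o(\log T)$ regret. Theorem 3 leaves logarithmic gaps. Finally, we make no claim of computational efficiency.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Lemma 1.** Choose $m$ with $\beta^m\le\eta/2$. To probe a level $a$, spend $a_{\min}$ for $m$ periods and then spend $a$, say in period $t$. Then $0\le g_{t-1}-g_\lambda\le\beta^m$. By (2), the quantity

$$g_t-\beta g_{t-1}=\min\{\lambda(a),\,g_{\max}-\beta g_{t-1}\}$$

is within $\eta/2$ of $\lambda(a)$. Given the history before the probe, it is the mean of $(N_t-\beta N_{t-1})/\bar N\in[-1,1]$.

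To probe a price $p$, charge it with $Q=\bar N$. Someone arrives with conditional probability at least $g_{\min}$, and the first customer supplies a fresh Bernoulli$(\rho(p))$ sample. Repeat each probe a sufficiently large multiple of $\log(d/\zeta)$ times and average. The Azuma–Hoeffding inequality and a union bound give the result. Q.E.D.

**Proof of Proposition 1.** The feasible set is compact and the transition law is weakly continuous. Hence the finite-horizon values $V_n$ are continuous and are attained by measurable policies.

*Part (i).* Let one system operate optimally from $x$. Let a second, started from any other state, copy its advertising and prices and stock $Q_t'=\max\{Q_t,y_{t-1}'\}$. The goodwill vectors differ by at most $\beta^t$, so the demands can be coupled to differ with conditional probability at most $\bar N\beta^t$. The second controller can simulate the first system, so this is a feasible randomized policy.

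Call period $t$ mismatched if $Q'_t\ne Q_t$. A matched period with equal demands is followed by a matched period. Thus the expected number of maximal strings of mismatched periods is at most $1+\bar N/(1-\beta)$.

In a mismatched period the second system orders nothing, has positive stock, and makes a sale with probability at least $g_{\min}\rho_{\min}$. Each string contains at most $\bar N$ sales. The expected number of mismatched periods is therefore at most $c$. In a matched period the rewards differ by at most $L\beta^{t-1}$. It follows that $\max V_n-\min V_n\le cL$.

The sequence $\max V_n$ is subadditive and $\min V_n$ is superadditive. By Fekete's lemma they have a common growth rate $\gamma$, and $\min V_n\le n\gamma\le\max V_n$.

*Part (ii).* Weak continuity makes $\mathcal M_\theta$ closed, hence compact. Operating a steady state for $n$ periods gives $n\mu(f)\le n\gamma+cL$, so $\mu(f)\le\gamma$. Conversely, average the laws of $(x_{t-1},u_t)$ over $t\le n$ under an optimal $n$-period policy. Under this average, the laws of the current and next states differ by at most $1/n$ in total variation. Any weak limit point is therefore a steady state, and it has reward $\gamma$.

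*Part (iii).* For $f=r_\theta$, put $w_\theta=\liminf_n(V_n-nv_\theta)$. Apply Fatou's lemma to $V_{n+1}(x)\ge r_\theta(x,u)+\mathbb E_\theta[V_n(x')\mid x,u]$.

*Part (iv).* Under the decision rule $\mu(du\mid x)$, the process $(x_{t-1},u_t,O_t)$ is a Markov chain. A nontrivial decomposition of its stationary marginal into invariant laws would decompose $\mu$ within $\mathcal M_\theta$. A stationary Markov chain whose marginal is extreme among its invariant laws is ergodic (Varadhan 2001, Section 6.3). This proves the first statement.

A finite list of regular rewards maps $\mathcal M_\theta$ onto a compact convex subset of a Euclidean space. Each point of this image is a finite mixture of extreme points. The preimage of an extreme point is a closed face of $\mathcal M_\theta$, and it contains a pure steady state by the Krein–Milman theorem. Q.E.D.

**Proof of Lemma 2.** Put $W_t^M=V^M_{T-t}-(T-t)v_M$, so that $|W_t^M|\le c$. By Bellman's equation, if demand followed $M_t$, then $X_t+W_t^{M_t}(\bar g_t,y_t)$ would have conditional mean $v_{M_t}+W_{t-1}^{M_t}(\bar g_{t-1},y_{t-1})$.

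This variable is a bounded function of $D_t$, and it is constant if $Q_t=0$. The model's law of $D_t$ and the true law differ in total variation by at most $\bar N|\bar g_t\bar\rho_t(p_t)-g_t\rho(p_t)|$. Now sum over $t$. The $W$ terms telescope, apart from an error of at most $c$ at each change of model. Q.E.D.

## Appendix B: Proofs for Section 4

**Proof of Lemma 3.** By Proposition 1(ii), the feasible set in (6) is an intersection of closed half-spaces, and it contains $0$. Let $s$ be feasible with $s_{\theta'}>0$, and follow the model $\theta'$ when $\theta$ is true. Lemma 2 and (5) give

$$\mathbb E_\theta\sum_tX_t\ge Tv_{\theta'}-c-c\,\mathbb E_\theta\sum_t\sqrt{I_{\theta\theta'}(x_{t-1},u_t)}.$$

Since $s_{\theta'}I-c\sqrt I\ge-c^2/(4s_{\theta'})$, feasibility implies $v_\theta\ge v_{\theta'}-c^2/(4s_{\theta'})$. This bounds $s_{\theta'}$ and proves (i).

By (5), the policy in (ii) collects a subsidy of at least $2g_{\min}\delta^2\sum s_{\theta'}$ per period. Its profit per period is at least $v_\theta-c$. This proves (ii).

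For (iii), any feasible $s$ satisfies $\mu(\Delta_\theta)\ge\sum s_{\theta'}\mu(I_{\theta\theta'})$ for all $\mu$. Hence the infimum is at least $\Gamma_\theta$. Conversely, every $s\ge0$ with sum $\Gamma_\theta+\varepsilon$ is infeasible. By compactness of this simplex,

$$\min_s\max_\mu\Big[\sum_{\theta'}s_{\theta'}\mu(I_{\theta\theta'})+\mu(r_\theta)-v_\theta\Big]>0.$$

The minimax theorem yields one $\mu$ with $(\Gamma_\theta+\varepsilon)\min_{\theta'}\mu(I_{\theta\theta'})>\mu(\Delta_\theta)\ge0$. Q.E.D.

**Proof of Theorem 1.** We bound the evidence that a policy must collect, and then its cost.

**Step 1: Required evidence.** Fix $\theta'\in\mathcal B_\theta$. Put $d=v_{\theta'}-v_\theta$ and $E=\{\sum_tX_t\ge T(v_\theta+d/2)\}$. Costs are nonnegative, so (4) and Chebyshev's inequality give $\mathbb P_\theta(E)\le A/T$.

Under $\theta'$, the event $E^c$ requires either a total cost of at least $Td/4$ or $\xi_T\le c-Td/4$. The inequalities of Markov and Chebyshev give $\mathbb P_{\theta'}(E^c)\le A(1+\mathsf R_T^{\theta'})/T$.

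The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). With the chain rule, it yields

$$\mathbb E_\theta\sum_tI_{\theta\theta'}(x_{t-1},u_t)\ge\log\frac T{1+\mathsf R_T^{\theta'}}-A.$$

**Step 2: Cost of the evidence.** Let $s$ attain (6). By Proposition 1(i), the policy's expected subsidized profit is at most $Tv_\theta+A$, while the benchmark is at least $Tv_\theta-c$. Hence

$$\mathsf R_T^\theta\ge\sum_{\theta'\in\mathcal B_\theta}s_{\theta'}\,\mathbb E_\theta\sum_tI_{\theta\theta'}(x_{t-1},u_t)-A.$$

Substituting Step 1 completes the proof. Q.E.D.

**Proof of Proposition 2.** Index hypotheses by $k$. We have $r_k\le\bar rg_+^k-h-a$, with equality at $Q=1$. In any steady state, $\mu(g^k)\le g_{\min}+\kappa_k\mu(a)$. Consequently,

$$v_k=\bar rg_{\max}-h-(g_{\max}-g_{\min})/\kappa_k,$$

attained by constant advertising. Thus $v_2>v_1$ and $\mu(\Delta_1)\ge(\bar r-1/\kappa_1)\,\mu(g_{\max}-g^1)$.

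The nonempty closed set $\{g^1\le g^2\le\psi(g^1)\}$ is preserved by (1). Since (1) forgets its initial value geometrically, every steady state is supported on this set. Hence $\mu(I_{12})\le\mu(\mathrm{kl}(g^1,\psi(g^1)))$.

Both bounds are equalities under the constant decision $a=(g-g_{\min})/\kappa_1$, $Q=1$. The formula now follows from (7). It is positive because $\mathrm{kl}(g,\psi(g))\le c(g_{\max}-g)^2$. Q.E.D.

## Appendix C: Proof of Theorem 2

We need a lemma on runs, which we prove after the theorem.

**Lemma 4.** *Let $\theta$ be true and let the seller run $\mu\in\mathcal M_\theta$. The following hold conditionally on, and uniformly over, the earlier history.*

*(i) If $\mu(\Delta_\theta)=0$, the expected cost is at most $c$, however long the run.*

*(ii) If $\mu$ is pure, an $n$-period run has expected cost at most $n\mu(\Delta_\theta)+o(n)$.*

*(iii) If $\mu$ is pure and $\eta,\zeta>0$, there is $b$ such that, with probability at least $1-\zeta$, $L_n^{\theta\theta'}\ge n(\mu(I_{\theta\theta'})-\eta)-b$ for all $n$ and $\theta'$.*

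Let $\theta$ be true. Let the policy continue indefinitely, but count costs only through period $T$. By Lemma 4(iii), we can choose $b$ so that monitored operation of a true candidate ever stops with probability at most $\zeta/2$.

**Step 1: The candidate is $\theta$.** By Lemma 4(i)–(ii), the episode has expected cost at most

$$(1+\varepsilon)(\Gamma_\theta+\varepsilon)\log T+o(\log T).$$

Apply Lemma 4(iii) to the verification runs, with $\eta$ small enough that $(1+\varepsilon)(\iota-\eta)>\iota$. It shows that verification succeeds with probability tending to one. For large $T$, the episode therefore ends with probability at most $\zeta$.

**Step 2: The candidate is $\theta'\ne\theta$.** Each clearance has expected length at most $\bar N/(g_{\min}\rho_{\min})$. Hence verification costs at most $A_\varepsilon\log T$ in expectation, where $A_\varepsilon$ does not depend on $\zeta$. The likelihood ratio of $\theta'$ to $\theta$ is a nonnegative martingale with mean one. For monitored operation there are three cases.

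(a) *$\theta$ is visible from $\theta'$.* The run survives $n$ periods with probability at most $\exp(b-n\mu_{\theta'}(I_{\theta'\theta})/2)$. Its expected cost is thus at most a constant $A_\zeta$.

(b) *$\theta$ is hidden from $\theta'$ and $v_\theta\le v_{\theta'}$.* The two observation laws agree $\mu_{\theta'}$-almost everywhere. Profit and the next state are functions of $(x,u,O)$, so $\mu_{\theta'}\in\mathcal M_\theta$ and $\mu_{\theta'}(r_\theta)=v_{\theta'}\ge v_\theta$. Hence $\mu_{\theta'}(\Delta_\theta)=0$, and Lemma 4(i) bounds the expected cost by $c$.

(c) *$\theta$ is hidden from $\theta'$ and $v_\theta>v_{\theta'}$.* Then $\theta'$ is deceptive, and it passes verification with probability at most $1/T$. The expected cost of operation is at most $cT/T=c$.

After enlarging the constants, every episode has conditional expected cost at most $A_\varepsilon\log T+A_\zeta$.

**Step 3: Counting episodes.** The pilot errs with probability at most $\zeta$. The expected number of episodes for $\theta$ that end is at most $\zeta/(1-\zeta)\le2\zeta$. Each such error leads to at most $JK$ episodes, up to and including the next one for $\theta$. Apart from an initial episode for $\theta$, there are thus at most $3\zeta JK$ episodes in expectation. The pilot's length does not depend on $T$, so

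$$\limsup_{T\to\infty}\frac{\mathsf R_T^\theta}{\log T}\le(1+\varepsilon)(\Gamma_\theta+\varepsilon)+3\zeta JKA_\varepsilon.$$

Choose $\zeta$ to make the last term at most $\varepsilon$, and let $\varepsilon\to0$ sufficiently slowly with $T$. This gives the upper bound for all $\theta$ at once. Theorem 1 gives the matching lower bound for every policy with $\max_\theta\mathsf R_T^\theta\le\log^2T$. Any other policy has worst-case and Bayesian regret at least of order $\log^2T$. This proves (i).

If no hypothesis is deceptive, there is no verification and case (c) cannot occur. The expected number of episodes and the expected cost of each are then bounded independently of $T$. This proves (ii). Q.E.D.

**Proof of Lemma 4.** Clearance has expected cost at most $c$, so we count time from its end. Virtual and actual goodwill differ by at most $\beta^t$. The log-probability of each observation is Lipschitz in goodwill. Thus, under each hypothesis, the log-likelihoods computed from virtual and actual states differ by at most $c$ over the whole run.

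Call *ideal* the law of $(\tilde x_{t-1},u_t,O_t)_{t\ge1}$ when the system truly starts from $\tilde x_0$. It is stationary, and $(\tilde x_{t-1},u_t)$ has law $\mu$. By the preceding paragraph, the actual probability of any event is at most $c$ times its ideal probability.

Next put $\omega_t=w_\theta(x_t)-w_\theta(\tilde x_t)$. The one-period observation laws at the two states differ by at most $c\beta^t$ in total variation. By (3),

$$\Delta_\theta(x_{t-1},u_t)-\Delta_\theta(\tilde x_{t-1},u_t)\le\omega_{t-1}-\mathbb E_\theta[\omega_t\mid\text{past},u_t]+c\beta^t.$$

Summing shows that the expected cost of $n$ periods is at most $c+\mathbb E_\theta\sum_{t\le n}\Delta_\theta(\tilde x_{t-1},u_t)$.

In case (i), every summand vanishes almost surely under the ideal law, hence also under the actual law. Stopping early only lowers the cost. For (ii), the ergodic theorem gives $L^1$ convergence of the average summand to $\mu(\Delta_\theta)$ under the ideal law, and the bound on probabilities transfers it.

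For (iii), the ergodic theorem shows that the virtual log-likelihood ratio minus $n(\mu(I_{\theta\theta'})-\eta)$ has an almost surely finite infimum under the ideal law. Choose $b$ large and apply the two comparisons in the first two paragraphs. Q.E.D.

## Appendix D: Analysis for Arbitrarily Many Hypotheses

**Proof of Theorem 3(i).** Regret is at most $cT$, so assume $J+K\le T$. Score each demand curve by the log-likelihood of the purchase decisions, and each response curve by that of the arrival counts. Discard a curve when its score is more than $2\log T$ below that of a surviving curve in its family. Follow the surviving pair with the largest $v_\theta$, using its own goodwill path and a fixed order for ties. The model changes at most $J+K$ times.

By the maximal inequality for nonnegative martingales, a true curve is discarded with probability at most $(J+K)/T^2\le1/T$. Let $\tau$ be the period at whose end this first happens, or $T$ if it never does. Then $v_{M_t}\ge v_\theta$ for $t\le\tau$.

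Fix a false curve, and stop at the earlier of $\tau$ and its removal. At that time the true curve leads it by at most $2\log T+c$. By optional stopping and (5), the expected sum of its squared errors until then is at most $c\log T$. Here the error of $\lambda_k$ is $|g_t^k-g_t|$, and that of $\rho_j$ is $\mathbb 1_{\{Q_t\ge1\}}|\rho_j(p_t)-\rho(p_t)|$.

Sum over the false curves and apply the Cauchy–Schwarz inequality. The expected error sum in Lemma 2, taken through $\tau$, is at most $c\sqrt{(J+K)T\log T}$. Periods after $\tau$ contribute at most $c$ in expectation. Lemma 2 and Proposition 1(i) give the result. Q.E.D.

**Proof of Theorem 3(ii).** We may assume that $T$ is large. Put $e_t=\bar g_t-g_t$. Let $\mathcal F_t$ be the history through period $t$, and put $\pi_t(z)=\mathbb P(z_t=z\mid\mathcal F_{t-2})$. Call a model *valid* if $0\le\bar\lambda-\lambda\le2\eta$ and $0\le\bar\rho-\rho\le2\eta$ on the grids. As long as all models used are valid, (1) gives $0\le e_t\le2\eta/(1-\beta)$.

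The log-probability of each observation is Lipschitz in goodwill and in the purchase probability. We can therefore fix $\eta$, depending only on the primitives, so that validity through period $t-1$ implies

$$\beta\pi_t(z)\le\beta'\bar\pi_t(z)\quad\text{and}\quad\bar\pi_t(z)\le2\pi_t(z)\qquad\text{for all }z.\tag{D.1}$$

For a claim $z=(a,l)$, let $\delta_z=l-\lambda(a)$. By (1),

$$e_t=\max\{\bar g_t-g_{\max},\ \beta e_{t-1}+(\bar g_t-\beta\bar g_{t-1})-\lambda(a_t)\}.$$

Thus, whenever $e_{t-1}\ge0$,

$$e_t\ge\delta_{z_t}\qquad\text{and}\qquad e_t-\beta e_{t-1}\le\epsilon+\max\{\delta_{z_t},0\}.\tag{D.2}$$

**Step 1: Concentration.** Fix $z$, write $\chi_s=\mathbb 1_{\{z_s=z\}}$, and suppress $z$ from the notation. Define

$$Y_t=\sum_{s=1}^t\big[\chi_s(e_s-\beta e_{s-1})+(\beta\pi_s-\beta'\bar\pi_s)e_{s-1}\big].\tag{D.3}$$

Then

$$Z_t-Y_t=\sum_{s=1}^t\chi_s(\hat e_s-e_s)+\beta\sum_{s=1}^t(\chi_s-\pi_s)e_{s-1}-\beta'\sum_{s=1}^t\bar\pi_s(\hat e_{s-1}-e_{s-1}).$$

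The variables $\chi_s$ and $e_s$ are $\mathcal F_{s-1}$-measurable, while $\pi_s$ and $\bar\pi_s$ are $\mathcal F_{s-2}$-measurable. Hence the first sum is a martingale for $(\mathcal F_t)$, and the other two are martingales for $(\mathcal F_{t-1})$. Their predictable variances are at most $n_t$, $\sum\pi_s$, and $\sum\bar\pi_s$, respectively. A fourth martingale, $\sum(\chi_s-\pi_s)$, has predictable variance at most $\sum\pi_s$. All increments are bounded by one.

For such a martingale $\xi$, with predictable variance $\langle\xi\rangle$, Freedman (1975) gives

$$\mathbb P\{\xi_t\ge x\text{ and }\langle\xi\rangle_t\le\sigma\text{ for some }t\}\le e^{-x^2/(2\sigma+2x)}.$$

Take a union bound over both signs, integers $1\le\sigma\le T$, and the at most $cT$ claims. With probability at least $1-c/T$, all these martingales are at all times bounded by an absolute multiple of $\sqrt{\langle\xi\rangle_t\ell}+\ell$.

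Let $\mathcal E$ be the event that these bounds hold, the pilot is accurate, and every mean of $n$ price records is within $\sqrt{2\ell/n}$ of its true value. By Lemma 1 and Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le c/T$.

On $\mathcal E$, the fourth martingale gives $\sum_{s\le t}\pi_s\le2n_t+c\ell$ with an absolute constant. By (D.1), we can therefore fix an absolute constant $c_0$ such that validity through period $t$ implies

$$|Z_t(z)-Y_t(z)|\le B(n_t(z))\qquad\text{for all }z.\tag{D.4}$$

**Step 2: Every model is valid on $\mathcal E$.** The first model is valid, and demand updates preserve validity. Suppose that all models through period $t$ are valid. By (D.1), the second term of each summand in (D.3) is nonpositive. If $\delta_z\le0$, then (D.2) gives $Y_t(z)\le\epsilon n_t(z)$, and (D.4) rules out rejection.

A rejection therefore implies $\lambda(a_t)<l_t<\bar\lambda_t(a_t)$, so the next model is valid. Moreover, a rejected claim $(a,l)$ never recurs, because later increments $\bar g_s-\beta\bar g_{s-1}$ at $a$ are at most $l$. Hence the number of model changes satisfies

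$$H\le c\epsilon^{-2}+c\ell/\epsilon.\tag{D.5}$$

**Step 3: Total goodwill error on $\mathcal E$.** Write $Y(z)$ and $n(z)$ for the final values, and put $G=\sum_{t=1}^{T'}e_t$. Each of $\chi_s$, $\pi_s$, and $\bar\pi_s$ sums to one over the claims. Therefore

$$\sum_zY(z)=\sum_{t=1}^{T'}(e_t-\beta'e_{t-1})\ge(1-\beta')G-1.\tag{D.6}$$

If $\delta_z\le\epsilon$, then $Y(z)\le2\epsilon n(z)$ by (D.2).

Now let $\delta_z>\epsilon$. The process $Y_t(z)$ can increase only when $z$ is used, and then by at most one. The claim was not rejected at any use before its last. By (D.4), the arithmetic–geometric mean inequality, and $\delta_z\le1$,

$$Y(z)\le\epsilon n(z)+2B(n(z))+1\le\epsilon n(z)+\frac{1-\beta'}2\,n(z)\delta_z+\frac{c\ell}{\delta_z}.$$

The first inequality in (D.2) gives $\sum_{z:\delta_z>\epsilon}n(z)\delta_z\le G$. For each advertising level, the values $\delta_z\in(\epsilon,1]$ are spaced $\epsilon$ apart, so their reciprocals sum to at most $c\ell/\epsilon$. There are at most $c/\epsilon$ levels. Substituting into (D.6) and rearranging gives

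$$G\le c\,(\epsilon T+\ell^2/\epsilon^2).\tag{D.7}$$

**Step 4: Total demand error.** On $\mathcal E$, the error at a price with $n$ records is at most $c\sqrt{\ell/(n+1)}$. A period with stock produces a record with conditional probability at least $g_{\min}$. Summing over records and applying the Cauchy–Schwarz inequality over prices gives

$$\mathbb E\sum_t\mathbb 1_{\{Q_t\ge1\}}|\bar\rho_t(p_t)-\rho(p_t)|\le c\sqrt{\ell T/\epsilon}\le c\,(\epsilon T+\ell/\epsilon^2).\tag{D.8}$$

**Step 5: Optimism.** Let $V_n$ and $v$ be the true optimal values and profit rate, and let $M$ be a valid model. We show by induction on $n$ that

$$V_n^M(\bar g,y)\ge V_n(g,y)-n(\bar N+1)\epsilon\qquad\text{whenever }\bar g\ge g.$$

Take a decision $(a,p,Q)$ that is optimal for $V_n(g,y)$. Round $a$ up and $p$ down to the grids. For a given demand, this loses at most $(\bar N+1)\epsilon$. By monotonicity and validity, the model's next goodwill is at least the true value $g_+$, and its demand is stochastically larger.

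As in Proposition 1(ii) of GKP, $V_{n-1}$ is nonincreasing in stock, because less stock only enlarges the feasible set. Hence $p\min\{D,Q\}+V_{n-1}(g_+,(Q-D)^+)$ is nondecreasing in $D$. Together with the induction hypothesis, this proves the inequality. Thus $v_M\ge v-c\epsilon$.

The pilot lasts at most $c\ell/\epsilon$ periods, and $\mathcal E^c$ contributes at most $c$ to each expectation. Combining Proposition 1(i), Lemma 2, (D.5), (D.7), and (D.8) bounds the regret by

$$c\,(\epsilon T+\ell^2/\epsilon^2)=2c\,(T\log T)^{2/3}.\qquad\text{Q.E.D.}$$

**Proof of Theorem 3(iii).** Take $\bar N=1$, $y_0=0$, $h\le1/8$, $p\in[1,2]$, and $a\in[0,1/8]$. Let $g_0=g_{\min}=\rho_{\min}=1/4$ and $g_{\max}=\rho_{\max}=1/2$. Define the reference curves

$$\rho_0(p)=\frac1{2p},\qquad\lambda_0(a)=(1-\beta)\Big(\frac14+2a\Big).$$

Put $\epsilon=\frac18\sqrt{m/T}$, so that $\epsilon\le1/(8m)$.

**Step 1: Construction.** Split the price interval if $J\ge K$, and the advertising interval otherwise, into $m$ equal cells. Let $\phi_i$ be the symmetric tent function of height one supported on cell $i$. Hypothesis $i$ changes only the corresponding curve, to

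$$\rho_i(p)=\frac{1/2+\epsilon\phi_i(p)}p\qquad\text{or}\qquad\lambda_i=\lambda_0+(1-\beta)\epsilon\phi_i.$$

Because $\epsilon\le1/(8m)$, these curves are monotone and admissible, and the cap never truncates goodwill.

Let $n_i$ count the periods whose decision lies in the interior of cell $i$. Put $f_t=\phi_i(p_t)$ in the price case and $f_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\phi_i(a_s)$ in the advertising case. In both cases $0\le f_t\le1$ and $\sum_tf_t\le n_i$.

**Step 2: Regret.** The reference goodwill satisfies $\sum_tg_t^0\le T/4+2\sum_ta_t$. Under hypothesis $i$, the conditional expected profit in period $t$ is at most $g_t^0/2-a_t-h+\epsilon f_t/2$. This bound also covers $Q_t=0$, since $h\le1/8$.

The profit rate $1/8-h+\epsilon/2$ is attained by stocking one unit and staying at the peak of $\phi_i$, with $a=1/8$ in the price case. Proposition 1(i) gives

$$\mathsf R_T^i\ge\frac\epsilon2\,(T-\mathbb E_in_i)-c.$$

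**Step 3: Indistinguishability.** Some $i$ has $\mathbb E_0n_i\le T/m\le T/2$. On $[1/4,1/2]$ we have $\mathrm{kl}(x,y)\le6(x-y)^2$. Hence

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6\epsilon^2\,\mathbb E_0\sum_tf_t^2\le6\epsilon^2T/m=3/32.$$

By Pinsker's inequality the total variation distance is below $1/4$, so $\mathbb E_in_i\le3T/4$. Therefore $\mathsf R_T^i\ge\epsilon T/8-c=\sqrt{mT}/64-c$. Q.E.D.
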